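\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{rmk}{Remark}

\def\tA{\mathcal{A}}
\def\tF{\mathcal{F}}
\def\tT{\mathcal{T}}
\def\tU{\mathcal{U}}
\def\tV{\mathcal{V}}
\def\tZ{\mathcal{Z}}
\def\one{\mathbf{1}}
\def\caliP{\mathscr{P}_{\textup{sgn}}}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\srank}{srank}
\DeclareMathOperator{\urank}{urank}

\title{Beyond a Single Index: The Underlying Rank\\ of Sign Representable Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

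\begin{document}
\maketitle

\begin{abstract}
A tensor is sign representable if each of its thresholded versions has low sign-rank. We ask whether such a tensor must be a monotone transformation of one low-rank tensor, as the standard examples are. Let the signal have dimension $d$, at most $H$ distinct values, and sign-rank at most $r$ at every level. For $r=2$, latent rank $8(H-1)$ suffices in every order and dimension, and the linear dependence on $H$ is optimal. For $r=3$, three values can already force latent rank of order $d^{1/3}$, whatever the transformation. For matrices with $r\geq3$ and $H\gtrsim\log\log d$, we show that the worst-case latent rank is $\min\{d,\,H^2d^{(r-2)/(r-1)}\}$ up to logarithmic factors. For higher orders it can exceed the dimension polynomially. The lower bounds for $r\geq 3$ concern families that are too small for counting arguments.
\end{abstract}

\section{Introduction}\label{sec:intro}

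Many multiway signals have high rank and yet become simple after thresholding. Two models describe this behavior for an order-$K$ tensor $\Theta\in[-1,1]^{d\times\cdots\times d}$. The single index model assumes
\begin{equation}\label{eq:sim}
\Theta=g(\tZ),
\end{equation}
where $\tZ$ is a latent low-rank tensor and $g$ is an unknown nondecreasing link. It underlies monotonic matrix completion \citep{ganti} and ordinal tensor decomposition \citep{lw20}. The sign representable model of \citet{lw21} assumes only that
\begin{equation}\label{eq:series}
\sign(\Theta-\pi)=\sign(\tZ_\pi),\qquad \rank(\tZ_\pi)\leq r,\qquad\text{for all }\pi\in[-1,1].
\end{equation}
In the language of ordinal regression \citep{mcc}, model~\eqref{eq:sim} imposes parallel thresholds, while model~\eqref{eq:series} gives each level its own latent tensor. The first model implies the second. We study the converse through two questions:
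\begin{itemize}[leftmargin=*]
\item Q1 [Existence of a single index]. Can the tensors $\tZ_\pi$ be merged into one latent tensor whose rank does not grow with the dimension?
\item Q2 [Complexity of a single index]. When they cannot, how large must the latent rank be?
\end{itemize}

\subsection{Reach and limits of single index models}
Two examples show what is at stake.

The first is the max hypergraphon $\Theta(i,j,k)=\log(1+\max(i,j,k)/d)$, which \citet{lw21} use to motivate sign series. Its rank is at least $d$. However, $\Theta$ is a nondecreasing function of the rank-one tensor $\exp(4^i+4^j+4^k)$. Section~\ref{sec:examples} shows that their polynomial hypergraphons, banded matrices and identity matrices are also single index models of bounded rank. These examples therefore do not separate \eqref{eq:series} from \eqref{eq:sim}.

The second is a rating matrix with the three values dislike, neutral and like. Users and items are divided into groups, and users are neutral about items outside their group. Within a group, items are points in the plane, and each user likes the items in a half-plane and dislikes the rest. The sign series has two nontrivial members, both of sign-rank at most three. We construct a matrix of this kind for which every representation~\eqref{eq:sim} has $\rank(\tZ)\gtrsim d^{1/3}$.

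\subsection{Our contributions}
Table~\ref{tab:main} summarizes our results. The worst-case latent rank is bounded in $d$ exactly when $r\leq2$ or $H\leq2$, where $H$ is the number of signal values. This answers Q1 for every order. For matrices we answer Q2 up to logarithmic factors once $H\gtrsim\log\log d$. Gaps remain when $r\geq3$ and either $H$ is smaller or $K\geq3$.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c}
\hline
Sign-rank & Values & Order & Worst-case latent rank & Theorem\\
\hline
$r=2$ & $H\geq2$ & any & $\asymp\min(H,d^{K-1})$ & \ref{thm:two}\\
$r=3$ & $H=3$ & any & $\gtrsim d^{1/3}$ & \ref{thm:three}\\
$r\geq r(\varepsilon)$ & $H=3$ & any & $\gtrsim d^{1/2-\varepsilon}$ & \ref{thm:three}\\
$r\geq3$ & $H\geq H(r,K,\varepsilon)$ & any & $\gtrsim d^{\lfloor K/2\rfloor\kappa-\varepsilon}$ & \ref{thm:lower}\\
$r\geq3$ & $H\gtrsim\log\log d$ & $K=2$ & $\min(d,H^2d^{\kappa})$, up to logarithms & \ref{thm:sharp}\\
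\hline
\end{tabular}
\caption{Rank needed to write a sign series as a single index model. Here $\kappa=(r-2)/(r-1)$.}\label{tab:main}
\end{table}

To our knowledge, the converse has not been studied. For matrices, the smallest rank in~\eqref{eq:sim} is called the underlying rank, a term due to Curto and coauthors \citep[see][]{lien}. For given cutpoints it is the generalized round-rank of \citet{pgs}. \citet{lien} obtains a lower bound $\sqrt d-1$ from the sign-rank of the matrix that collects all thresholded columns. Under~\eqref{eq:series} that sign-rank is $O(Hr)$, so this route gives no growth in $d$. Counting, in the manner of \citet{afr}, does not give polynomial growth either, because there are only $\exp(O(Hd\log d))$ order patterns to represent. \citet{bj} recently showed that a conjunction can increase sign-rank exponentially. Their sign-rank grows with the matrix, whereas ours is fixed and our sign patterns are nested.

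Our tools come partly from discrepancy theory. \citet{hhl} and \citet{achs} proved that half-plane matrices have polynomially small discrepancy. We borrow from the former the idea of a test matrix that sits near the decision boundary and is analyzed by Fourier methods. Finite differences were used for half-space discrepancy by \citet{cms}. Small discrepancy does not by itself force a large latent rank, since those two-valued matrices satisfy~\eqref{eq:sim} with rank three. The new step is to control an arbitrary link, which may leave the latent entries unbounded and may space its cutpoints very unevenly.

\subsection{Notation}
We set $\sign(y)=1$ for $y\geq0$ and $\sign(y)=-1$ otherwise. Functions, products and quotients of tensors act entrywise. We write $[d]=\{1,\ldots,d\}$ and assume $d,K\geq2$. The rank of a tensor is its real CP rank. It is at most $d^{K-1}$, and it does not increase under restriction or unfolding. The sign-rank $\srank(\Theta)$ is the least rank of a tensor with the same signs as $\Theta$. A tensor is \emph{additive} if its entries have the form $f_1(i_1)+\cdots+f_K(i_K)$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $r$ and $K$.

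\section{Model and proof overview}\label{sec:overview}
Let $\caliP(r)$ be the family of tensors in $[-1,1]^{d\times\cdots\times d}$ that satisfy~\eqref{eq:series}.

\begin{defn}[Underlying rank]
A tensor $\tZ$ is an \emph{index} for $\Theta$ if $\Theta=g(\tZ)$ for some nondecreasing $g$. The underlying rank $\urank(\Theta)$ is the least rank of an index for $\Theta$. We write
\[
M_K(d,r,H)=\max\{\urank(\Theta)\colon \Theta\in\caliP(r)\text{ has order $K$, dimension $d$ and at most $H$ values}\}.
\]
\end{defn}

Equivalently, $\tZ$ is an index if $\Theta(\omega)<\Theta(\omega')$ implies $\tZ(\omega)<\tZ(\omega')$. Suppose the entries of $\Theta$ lie in $\{\theta_1<\cdots<\theta_H\}$. Every index then has cutpoints $\tau_1<\cdots<\tau_{H-1}$, distinct from its entries, such that
\begin{equation}\label{eq:intervals}
\Theta(\omega)=\theta_h\quad\Longrightarrow\quad \tZ(\omega)\in I_h:=[\tau_{h-1},\tau_h],
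\end{equation}
where $\tau_0=-\infty$ and $\tau_H=\infty$. Repeating a slice, or adding a mode along which $\Theta$ is constant, changes neither the sign-ranks nor the underlying rank. Hence $M_K(d,r,H)$ is nondecreasing in all four parameters.

The proofs turn on the lengths of the intervals $I_h$. A sign tensor of sign-rank two compares two rank-one tensors. Their ratio can be raised to any power without increasing its rank. We can therefore give each level its own scale and add the levels together, which produces intervals of vastly different lengths.

Sign-rank three rules this out, because it allows diagonal patterns. If the entries off the diagonal lie in a short interval and those on the diagonal lie far away, the index has high rank. Block diagonal patterns thus limit both the size of a low-rank index and the unevenness of its cutpoints. Inside the blocks we place a pattern with a curved boundary, across which a matrix of low rank and controlled size cannot jump.

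\section{Existence of a single index}\label{sec:existence}
This section answers Q1. We begin with basic properties and the known examples.

\subsection{Underlying rank and sign tensor series}\label{sec:examples}

\begin{prop}[Comparison with sign-rank]\label{prop:basic}
For every $\pi$, $\srank(\Theta-\pi)\leq\urank(\Theta)+1$. Conversely, $M_K(d,r,2)\leq r$.
\end{prop}

\begin{example}[Low-rank and generalized linear models]
CP, Tucker and block tensors are their own indices. A generalized linear model has its linear predictor as an index.
\end{example}

\begin{example}[Banded and identity matrices]
The rank-two matrix $(2^{i-j}+2^{j-i})$, which \citet{lw21} use to bound sign-ranks, is an index for the banded matrix $(|i-j|)$. Its negative is an index for the identity matrix.
\end{example}

Hypergraphons with a non-monotone profile are less obvious, since one link has to serve both the increasing and the decreasing parts.

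\begin{prop}[Min/Max hypergraphon]\label{prop:graphon}
Let $\Theta(i_1,\ldots,i_K)=f(\max_kx^{(k)}_{i_k})$ with $x^{(k)}_i\in[0,1]$. Suppose $[0,1]$ splits into $m$ intervals on each of which $f$ is monotone, as it does for a polynomial of degree $m$. Then $\urank(\Theta)\leq mK$. The same bound holds for the minimum.
\end{prop}

\subsection{A transition between sign-rank two and three}
Sign-rank two is the setting of the simulations in \citet{lw21}. There, any fixed number of levels can be merged.

\begin{thm}[Sign-rank two]\label{thm:two}
Every $\Theta\in\caliP(2)$ with at most $H$ values satisfies $\urank(\Theta)\leq8(H-1)$. Moreover, for all $H\geq2$,
\[
M_K(d,2,H)\asymp\min(H,d^{K-1}).
\]
\end{thm}

The bound $8(H-1)$ depends on neither the dimension nor the order. At sign-rank three, even two nested sign tensors cannot be merged.

\begin{thm}[Three values]\label{thm:three}
We have
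\[
M_K(d,3,3)\gtrsim d^{1/3}\qquad\text{and}\qquad M_K(d,4,3)\gtrsim d^{2/5}.
\]
For every $\varepsilon>0$ there is an $r$ such that $M_K(d,r,3)\gtrsim d^{1/2-\varepsilon}$. For matrices, these bounds remain valid when each row may use its own link.
\end{thm}

\begin{cor}[Dichotomy]
For every $K$, $\sup_dM_K(d,r,H)$ is finite if and only if $r\leq2$ or $H\leq2$.
\end{cor}

The separation survives small errors. Let $\textup{MAE}$ denote the mean absolute difference over all entries.

\begin{cor}[Bias of single index estimates]\label{cor:bias}
There are constants $c,C>0$ with the following property. For every $R\geq1$ and $d\geq CR^3$, some $\Theta\in\caliP(3)$ with entries in $\{-1,0,1\}$ satisfies
\[
\textup{MAE}(g(\tZ),\Theta)\geq cR^{-6}
\]
for all nondecreasing $g$ and all $\tZ$ of rank at most $R$.
\end{cor}

Thus no single index estimate of fixed rank is consistent over these signals, even from complete and noiseless data. The same signals fall under the consistency result of \citet[Corollary 1]{lw21} for sign series, which asks for slightly more than $d$ observations.

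\section{Complexity of a single index}\label{sec:complexity}
We now turn to Q2. Throughout this section, $r\geq3$ and $\kappa=(r-2)/(r-1)$.

\subsection{Bounds for tensors of any order}

\begin{thm}[Upper bound]\label{thm:upper}
For all $H\geq 2$,
\[
M_K(d,r,H)\lesssim d^{K-2}\min\{d,\ H^2d^\kappa\log d\}.
\]
The bound is achieved with equally spaced cutpoints.
\end{thm}

Theorem~\ref{thm:upper} combines known tools, namely covering numbers of half-spaces and random projection. A planar version of the norm estimate in its proof appears in \citet{achs}. Our main point is that no choice of link improves the exponent $\kappa$.

\begin{thm}[Lower bound]\label{thm:lower}
Suppose $\ell:=\lfloor H/2\rfloor-2^r-1\geq1$. Then
\[
M_K(d,r,H)\gtrsim\left(d/H^3\right)^{\lfloor K/2\rfloor\,\kappa\,(1-\kappa^\ell)}.
\]
\end{thm}

The exponent approaches $\lfloor K/2\rfloor\kappa$ exponentially fast in $H$. In particular, when $K\geq4$ and $r\geq4$, a bounded number of values forces the latent rank to exceed the dimension by a polynomial factor.

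\subsection{Sharp rate for matrices}
For matrices we also determine the dependence on the number of values.

\begin{thm}[Sharp rate]\label{thm:sharp}
There is a constant $C=C(r)$ such that, for all $d\geq16$ and $H\geq C\log\log d$,
\[
\frac{1}{\log^3d}\,\min\{d,\ H^2d^\kappa\}\ \lesssim\ M_2(d,r,H)\ \lesssim\ \log d\,\min\{d,\ H^2d^\kappa\}.
\]
\end{thm}

At sign-rank three the rate is $\min(d,H^2\sqrt d)$, against $\min(d,H)$ at sign-rank two. About $d^{1/4}$ values then force nearly full rank, although the sign series is described by only $O(d^{5/4})$ numbers.

\begin{rmk}[Role of the cutpoints]
The lower bounds cannot be reduced to equally spaced cutpoints at a cost depending only on $H$. The matrix with $\theta_4$ on the diagonal and $\theta_2$ elsewhere has underlying rank at most two, yet the cutpoints $1,2,3,4$ force rank $\gtrsim\log d$ \citep{alon}. For this reason we do not use the comparison between cutpoints stated in \citet[Theorem 2.1]{pgs}, which this example contradicts.
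\end{rmk}

\section{Additional results and proofs}
Section~\ref{sec:construct} gives rules for building sign representable tensors, and Section~\ref{sec:rank} gives the rank bounds that we apply to them. Section~\ref{sec:proofs} proves the results stated above. The first two parts use an integer parameter $n$, on which their constants may depend. We take $n=r-2$ unless stated otherwise.

\subsection{Constructing sign representable tensors}\label{sec:construct}
Fix $n\geq0$. Call a set $B\subset[d]^K$ \emph{admissible} if $B=\{\tF+\tT>0\}$ with $\tF$ additive and $\rank(\tT)\leq n$. After a small constant shift of $\tF$, we may assume that $\tF+\tT$ has no zero entry. Hence complements of admissible sets are admissible, and weak inequalities define the same class of sets. Call a tensor with entries in $[-1,1]$ admissible if all the sets $\{\Theta\geq\pi\}$ are.

\begin{lem}[Admissible tensors]\label{lem:adm}\leavevmode
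\begin{enumerate}[label=(\alph*)]
\item Admissible tensors belong to $\caliP(n+2)$.
\item If $\tF_0,\ldots,\tF_n$ are additive, then $\{\tF_0-\sum_{s=1}^n\tF_s^2\geq0\}$ is admissible. The same holds with strict inequality.
\item Let $\Theta_1,\ldots,\Theta_J$ be admissible tensors of dimension $d_0$ with entries in a finite set $V\subset[-1,1]$. There is an admissible tensor of dimension $Jd_0$, with entries in $V$, that contains each $\Theta_j$ as a subtensor.
\end{enumerate}
\end{lem}

\begin{proof}
Parts (a) and (b) use the usual border rank limits. If $\tF$ is additive, then $e^{\delta\tF}$ has rank one, and as $\delta\to0$,
\[
\frac{e^{\delta\tF}-1}{\delta}\to\tF,\qquad \frac{2(e^{\delta\tF}-1-\delta\tF)}{\delta^2}\to\tF^2.
\]
Once zero entries are removed by a constant shift, small perturbations preserve all signs. The first limit replaces $\tF$ by a tensor of rank at most two, which proves (a). The second replaces each $\tF_s^2$ by a rank-one tensor plus an additive one, which proves (b).

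For (c), index mode $k$ by $(j_k,i_k)\in[J]\times[d_0]$, and set
\[
\tA=K^{j_1}+\cdots+K^{j_{K-1}}-(K-1)K^{j_K}.
\]
This tensor is additive. By uniqueness of base-$K$ expansions, it vanishes exactly when $j_1=\cdots=j_K$. Let $\Theta$ equal $\Theta_j$ where all $j_k=j$, equal $\max V$ where $\tA>0$, and equal $\min V$ where $\tA<0$. Levels outside $(\min V,\max V]$ give the empty or the full set. For any other level, write $\{\Theta_j\geq\pi\}=\{\tF_j+\tT_j>0\}$. Concatenating the summands of the $\tF_j$ and the factor vectors of the $\tT_j$ gives an additive $\tF$ and a $\tT$ of rank at most $n$ that restrict to $\tF_j$ and $\tT_j$ on the $j$-th block. Then $\{\Theta\geq\pi\}=\{\Lambda\tA+\tF+\tT>0\}$ for large $\Lambda$.
\end{proof}

\subsection{Rank bounds for paraboloid patterns}\label{sec:rank}
Our rank bounds use the inequality
\begin{equation}\label{eq:dual}
\langle Z,\Psi\rangle\leq\|\Psi\|\,\|Z\|_*\leq\|\Psi\|\sqrt{\rank(Z)}\,\|Z\|_F.
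\end{equation}
The first consequence is standard \citep[see][]{alon}.

\begin{lem}[Nearly diagonal matrices]\label{lem:diag}
Suppose a $p\times p$ matrix has $|Z_{ii}|\geq G>0$ and $|Z_{ij}|\leq1$ for $i\neq j$. Then $\rank(Z)\geq\frac12\min(p,G^2)$.
\end{lem}
\begin{proof}
Divide each row by its diagonal entry and apply~\eqref{eq:dual} with the identity matrix as $\Psi$. This gives $\rank(Z)\geq p^2/(p+p^2/G^2)$.
\end{proof}

Let $n\geq1$, let $q\geq4$ be a power of two, and put $Q=\{0,\ldots,q-1\}$. Index rows by $(x,a)\in Q^n\times Q$ and columns by $(y,b)\in Q^n\times Q$. For an offset $\beta\in(0,1]$, define the matrix
\[
L=a-b-\beta-\frac{\|x-y\|^2}{4nq}.
\]
Let $c(x,y)=\lceil\beta+\|x-y\|^2/(4nq)\rceil$, so that $1\leq c(x,y)\leq q/2$. We have $0\leq L<1$ exactly when $a-b=c(x,y)$. Denote this value of $L$ by $L_0(x,y)$.

Fix a smooth function $\chi\geq0$ with compact support in $(0,1)$ and integral one. If $\beta$ is uniform on $(0,1]$, then each $L_0(x,y)$ is uniform on $[0,1)$. We can therefore fix $\beta$ so that
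\begin{equation}\label{eq:mass}
\sum_{x,y\in Q^n}\chi(L_0(x,y))\geq q^{2n}.
\end{equation}
With $m=\lceil n/2\rceil$, our test matrix is
\[
\Psi=\phi(L),\qquad\text{where }\ \phi(z)=\sum_{j=0}^m(-1)^j\binom mj\chi(z+j).
\]
Its entry at $b=a-c(x,y)+j$ is $(-1)^j\binom mj\chi(L_0(x,y))$ for $0\leq j\leq m$. All other entries vanish.

\begin{lem}[Spectral norm of the test matrix]\label{lem:test}
We have $\|\Psi\|\lesssim q^{n/2}$.
\end{lem}
\begin{proof}
Write $e(z)=\exp(2\pi\mathrm{i}z)$, and let $F_\xi$ be the matrix with entries $e(\xi ss'/(2nq))$ for $s,s'\in Q$. We first show that, for $\xi\neq0$,
\begin{equation}\label{eq:sieve}
\|F_\xi\|^2\leq q\left(3+\frac{|\xi|}{n}+\frac{2n}{|\xi|}\right).
\end{equation}
Put $\eta=|\xi|/(2nq)$. If $\eta>1/2$, then~\eqref{eq:sieve} follows from $\|F_\xi\|^2\leq q^2$. Otherwise, split the rows into at most $2q\eta+1$ runs of at most $\lfloor1/\eta\rfloor$ consecutive indices. Within a run, the frequencies $s\eta$ are $\eta$-separated modulo one. The large sieve inequality \citep{mv} states that a matrix $(e(\alpha_ss'))$ with $q$ consecutive integers $s'$ and $\eta$-separated frequencies $\alpha_s$ has squared norm at most $q+1/\eta$. Hence $\|F_\xi\|^2\leq(2q\eta+1)(q+1/\eta)$, which is~\eqref{eq:sieve}.

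The Fourier transform of $\phi$ is $\hat\phi(\xi)=(1-e(\xi))^m\hat\chi(\xi)$. It vanishes to order $m\geq n/2$ at zero and decays faster than any power. By~\eqref{eq:sieve},
\[
|\hat\phi(\xi)|\,\|F_\xi\|^n\lesssim\frac{q^{n/2}}{1+\xi^2}.
\]
The matrix $(e(-\xi\|x-y\|^2/(4nq)))_{x,y}$ equals $F_\xi^{\otimes n}$ up to diagonal unitary factors. For real unit vectors $u,v$, set $\hat u_\xi(x)=\sum_au(x,a)e(\xi a)$, and define $\hat v_\xi$ in the same way. Fourier inversion gives
\[
|u^T\Psi v|\leq\int_{\mathbb R}|\hat\phi(\xi)|\,\|F_\xi\|^n\,\|\hat u_\xi\|\,\|\hat v_\xi\|\,d\xi.
\]
By Cauchy--Schwarz and Parseval, the integral of $\|\hat u_\xi\|\|\hat v_\xi\|$ over any unit interval is at most one. Summing over unit intervals proves the lemma.
\end{proof}

We now repeat the pattern along a diagonal. For $p\geq1$, index rows by $(t,x,a)$ and columns by $(t',y,b)$ with $t,t'\in[p]$, and set
\[
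B_{p,q}=\{t=t'\text{ and }L\geq0\}.
\]
This pattern has $pq^{n+1}$ rows and columns. If we replace $x_1-y_1$ by $x_1-y_1+\Lambda(t-t')$ in $L$, with $\Lambda$ large, the result is nonnegative exactly on $B_{p,q}$. So $B_{p,q}$ is admissible by Lemma~\ref{lem:adm}(b). So is the diagonal pattern $\{t=t'\}=\{-(t-t')^2\geq0\}$. Let $\Psi_p$ be the block diagonal matrix with $p$ copies of $\Psi$, and note that $\|\Psi_p\|=\|\Psi\|$.

\begin{lem}[Jumps across a paraboloid]\label{lem:jump}
Let $A\subset\{q/2,\ldots,q-1\}$ with $|A|\geq q/8$, and let $0<w\leq2^{-n-2}$ and $w'>0$. Suppose that, in the rows with $a\in A$, the entries of a matrix $Z$ lie in $[1,1+w']$ on $B_{p,q}$ and in $[-w,0]$ elsewhere. Then
\[
\rank(Z)\gtrsim q^n\min\left\{\frac1{w^2},\ \frac p{w'^2},\ pq\right\}.
\]
\end{lem}
\begin{proof}
Set all other rows to zero. Let $Z'$ have as its column $(t',y,b)$ the difference between columns $(t',y,b)$ and $(t',y,b+1)$ of $Z$, with a zero column when $b=q-1$. Then $\rank(Z')\leq\rank(Z)$. Increasing $b$ by one decreases $L$ by one. The entries in the retained rows therefore satisfy
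\[
\begin{cases}
|Z'|\leq w, & \text{outside }B_{p,q},\\
1\leq Z'\leq1+w+w', & \text{if }t=t'\text{ and }0\leq L<1,\\
|Z'|\leq w', & \text{if }t=t'\text{ and }L\geq1.
\end{cases}
\]
In the middle case we used $b=a-c(x,y)\leq q-2$. The three cases contain at most $p^2q^{2n+2}$, $pq^{2n+1}$ and $pq^{2n+2}$ entries. Hence
\begin{equation}\label{eq:frob}
\|Z'\|_F^2\lesssim pq^{2n+2}\left(pw^2+w'^2+1/q\right).
\end{equation}
Next fix $t,x,y$ and $a\in A$. The index $b=a-c(x,y)$ belongs to $Q$ and contributes at least $\chi(L_0(x,y))$ to $\langle Z',\Psi_p\rangle$. The other indices $b$ in the support of $\Psi$ have $L<0$, and together they contribute at least $-2^mw\chi(L_0(x,y))$. Since $2^mw\leq1/2$, the bound~\eqref{eq:mass} gives
\begin{equation}\label{eq:corr}
\langle Z',\Psi_p\rangle\geq\tfrac12\,p\,|A|\,q^{2n}\geq\tfrac1{16}\,pq^{2n+1}.
\end{equation}
Inserting \eqref{eq:frob}, \eqref{eq:corr} and Lemma~\ref{lem:test} into~\eqref{eq:dual} yields $\rank(Z')\gtrsim pq^n/(pw^2+w'^2+1/q)$.
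\end{proof}

\subsection{Proofs}\label{sec:proofs}
We use two facts without further comment. Applying an affine map to each row of a matrix increases its rank by at most one. Also, $M_K(d,r,H)\geq1$ for $H\geq2$, so a claimed lower bound needs proof only when it exceeds a constant, and it suffices to prove it for $M_K(d,r,H)+1$.

\subsubsection{Proofs of Propositions~\ref{prop:basic} and~\ref{prop:graphon}}
\begin{proof}[Proof of Proposition~\ref{prop:basic}]
If $\tZ$ is an index, then $\{\Theta\geq\pi\}=\{\tZ-\tau\geq0\}$ for some real $\tau$. If $\Theta$ has two values $\theta_1<\theta_2$, then any tensor with the signs of $\Theta-\theta_2$ is an index.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graphon}]
Sort the distinct numbers $f(x^{(k)}_i)$ increasingly, and let $h(x)$ be the position of $f(x)$ in this list. Put $\lambda_h=\exp(-\Lambda(2K)^{-h})$. For large $\Lambda$ we have $K\lambda_h<\lambda_h^{1/2}=\lambda_{h+1}^K$ for all relevant $h$. The intervals $[\lambda_h^K,K\lambda_h]$ are then disjoint and increasing.

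Let $J_1,\ldots,J_m$ be the intervals of monotonicity, from left to right. Fix $s\in[m]$, and write
\[
x_k=x^{(k)}_{i_k},\qquad u_k=\one(x_k\in J_s)\lambda_{h(x_k)},\qquad v_k=\one(x_k\in J_1\cup\cdots\cup J_{s-1}).
\]
Define
\[
\tZ_s=
\begin{cases}
\left(\sum_ku_k\right)\prod_k\one(x_k\in J_1\cup\cdots\cup J_s), & \text{if $f$ is nondecreasing on }J_s,\\
\prod_k(u_k+v_k)-\prod_kv_k, & \text{otherwise}.
\end{cases}
\]
In both cases $\rank(\tZ_s)\leq K$, and $\tZ_s$ vanishes unless $\max_kx_k\in J_s$. Suppose $\max_kx_k\in J_s$, and let $h=h(\max_kx_k)$. In the first case $\lambda_h$ is the largest $u_k$, so $\tZ_s\in[\lambda_h,K\lambda_h]$. In the second case it is the smallest nonzero $u_k$, so $\tZ_s\in[\lambda_h^K,\lambda_h]$. Thus $\sum_s\tZ_s$ is an index. For the minimum, replace $x$ by $1-x$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:two}}
The following lemma isolates one level at an arbitrary scale.

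\begin{lem}[One-sided amplification]\label{lem:amplify}
Suppose $\srank(\Theta-\pi)\leq2$. For every $\delta>0$, there is a tensor $\tT$ of rank at most $8$ with $\tT\geq1$ on $\{\Theta<\pi\}$ and $0\leq\tT\leq\delta$ elsewhere.
\end{lem}
\begin{proof}
Write $\{\Theta<\pi\}=\{\tU+\tV<0\}$, where $\tU=\bigotimes_ku_k$ and $\tV=\bigotimes_kv_k$. Set $\tU^+=\bigotimes_k(|u_k|+\eta)$ and $\tV^+=\bigotimes_k(|v_k|+\eta)$. For small $\eta>0$, the ratio $|\tU|/\tV^+$ exceeds one where $|\tU|>|\tV|$ and is less than one elsewhere. The same holds with the roles exchanged. Define
\[
\tT=\one(\tU<0)\left(\frac{|\tU|}{\tV^+}\right)^\Lambda+\one(\tV<0)\left(\frac{|\tV|}{\tU^+}\right)^\Lambda+\one(\tU<0)\one(\tV<0).
\]
Both powers have rank at most one. So does $\mathcal S=\one(\tU>0)-\one(\tU<0)$, and hence $\one(\tU<0)=(\mathcal S^2-\mathcal S)/2$ has rank at most two. The same is true for $\tV$, and so $\rank(\tT)\leq2+2+4$.

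Where $\tU+\tV<0$, either both summands are negative or the negative one has the larger absolute value. In either case $\tT\geq1$. Elsewhere the third term vanishes, and the first two tend to zero as $\Lambda\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\theta_1<\cdots<\theta_H$ be the values of $\Theta$. We build an index $\tZ_h$ for $\max(\Theta,\theta_h)$ by downward induction, starting from $\tZ_H=0$. Given $\tZ_h$, choose $W>\max\tZ_h-\min\tZ_h+1$. Then choose $\delta$ so that $W\delta$ is less than one and less than every positive difference between entries of $\tZ_h$. Take $\tT$ from Lemma~\ref{lem:amplify} with $\pi=\theta_h$, and set $\tZ_{h-1}=\tZ_h-W\tT$. The entries with $\Theta<\theta_h$ now lie below all others, and strict inequalities among the others are preserved. So $\tZ_{h-1}$ is an index for $\max(\Theta,\theta_{h-1})$. In the end $\tZ_1$ is an index for $\Theta$ of rank at most $8(H-1)$. We also have $\urank(\Theta)\leq\rank(\Theta)\leq d^{K-1}$.

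The lower bound follows the counting method of \citet{afr}. Let $p=\min\{d,\lfloor(H/2)^{1/(K-1)}\rfloor\}$. Let $j\in[p^{K-1}]$ be the lexicographic position of $(i_2,\ldots,i_K)\in[p]^{K-1}$, which is an additive function. For any array $\sigma(i_1,j)\in\{0,1\}$, consider the tensor $2j+\sigma(i_1,j)$ of dimension $p$. It has at most $H$ values. Its nonempty superlevel sets have the form
\[
\{j\geq j_0\}\qquad\text{or}\qquad\{2(j-j_0)+\sigma(i_1,j_0)>1/2\},
\]
and these are admissible with $n=0$. After rescaling, the tensor lies in $\caliP(2)$ by Lemma~\ref{lem:adm}(a).

Put $R=M_K(d,2,H)$. Each of the $2^{p^K}$ arrays $2\sigma-1$ is then the sign pattern of $\tZ(i_1,j)-\tau'_j$, where $\rank(\tZ)\leq R$ and $\tau'_j$ is the cutpoint between the values $2j$ and $2j+1$. These are $s=p^K$ polynomials of degree $K$ in $v=KpR+p^{K-1}$ variables. If $v\leq s$, they have at most $(4eKs/v)^v$ sign patterns without zeros \citep{warren}. Hence $v\gtrsim s$, and for large $p$ this gives $R\gtrsim p^{K-1}\asymp\min(H,d^{K-1})$.
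\end{proof}

\subsubsection{Proofs of Theorem~\ref{thm:three} and Corollary~\ref{cor:bias}}
\begin{proof}[Proof of Theorem~\ref{thm:three}]
It suffices to treat $K=2$. Let $n\geq1$ be arbitrary, let $q$ be the largest power of two with $q^{2n+1}\leq d$, and put $p=q^n$. In the notation of Section~\ref{sec:rank}, define
\[
\Pi=\prod_{j=0}^{m-1}(L+j),\qquad \Theta=\one(t=t')\sign(\Pi).
\]
Then $\Theta$ has dimension $q^{2n+1}$ and entries in $\{-1,0,1\}$. When $L\in(-j,1-j)$ with $0\leq j\leq m$, the sign of $\Pi$ is $(-1)^j$. Thus $\Psi\sign(\Pi)=|\Psi|$.

We first bound the sign-ranks. For $n\in\{1,2\}$ we have $m=1$ and $\Pi=L$, so $\{\Theta=1\}=B_{p,q}$ is admissible. Moreover,
\[
-L=\left(b-a+\beta+\frac{\|x\|^2+\|y\|^2}{2nq}\right)-\frac{\|x+y\|^2}{4nq},
\]
and the term in parentheses is additive. Replacing $x_1+y_1$ by $x_1+y_1+\Lambda(t-t')$ in the last term shows that $\{\Theta=-1\}$ is admissible too. Hence $\Theta\in\caliP(n+2)$. For general $n$, we have $\rank(L+j)\leq n+2$, and so $\rank(\Pi)\leq(n+2)^m$. The two nontrivial sign matrices are $\sign(\Pi\pm\Lambda(t-t')^2)$ with $\Lambda$ large. Hence $\Theta\in\caliP((n+2)^m+3)$.

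Now suppose each row of $\Theta$ is a nondecreasing function of the same row of a matrix of rank $R$. In each row, map the two cutpoints affinely to $-1$ and $1$. The resulting matrix $Z$ has rank at most $R+1$. It satisfies $|Z|\leq1$ outside the diagonal blocks and $Z\Theta\geq1$ inside them. Call a diagonal block \emph{large} if it has an entry with $|Z|\geq\sqrt p$.

\begin{itemize}[leftmargin=*]
\item Case 1: at least $p/2$ blocks are large. Choose one such entry in each large block. Lemma~\ref{lem:diag}, applied to the corresponding rows and columns, gives $\rank(Z)\geq p/4$.
\item Case 2: there are $p'\geq p/2$ blocks that are not large. Let $Z'$ be the submatrix on their rows and columns. Then
\[
\|Z'\|_F^2\leq(p'p+p'^2)q^{2n+2}\leq3p'^2q^{2n+2}.
\]
By~\eqref{eq:mass}, the entries of $\Psi$ with $a\geq q/2$ and $b=a-c(x,y)$ sum to at least $q^{2n+1}/2$. Since $Z\Psi\geq|\Psi|$ entrywise on each diagonal block, $\langle Z',\Psi_{p'}\rangle\geq p'q^{2n+1}/2$. Lemma~\ref{lem:test} and~\eqref{eq:dual} give $\rank(Z')\gtrsim q^n$.
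\end{itemize}
In both cases $R+1\gtrsim q^n\asymp d^{n/(2n+1)}$. The three claims follow by taking $n=1$, $n=2$ and $n$ large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bias}]
The preceding proof gives a matrix $\Theta_0\in\caliP(3)$ with entries in $\{-1,0,1\}$, dimension $d_0\leq CR^3$ and $\urank(\Theta_0)>R$. Repeat each row and column at least $d/(2d_0)$ times to reach dimension $d$, and extend the result constantly along the other modes. Call this tensor $\Theta$.

Call an entry \emph{bad} if $|g(\tZ)-\Theta|\geq1/2$ there. There are at most $2d^K\,\textup{MAE}(g(\tZ),\Theta)$ bad entries. Choose, uniformly and independently, one copy of each row and column of $\Theta_0$ and one index in each other mode. Each entry is selected with probability at most $4d_0^2/d^K$. Every selection contains a bad entry, since otherwise the selected submatrix of $\tZ$ would be an index for $\Theta_0$. Taking expectations gives $8d_0^2\,\textup{MAE}(g(\tZ),\Theta)\geq1$.
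\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}
For a $d\times d$ matrix $S$, let $\gamma_2(S)$ be the minimum of $\max_{i,j}\|u_i\|\|v_j\|$ over factorizations $S_{ij}=\langle u_i,v_j\rangle$. We use three known facts.
\begin{enumerate}[label=(F\arabic*)]
\item $\gamma_2$ is a norm, and $\gamma_2(S)$ is the maximum of $\|(\sqrt{\mu_i\nu_j}S_{ij})\|_*$ over probability vectors $\mu,\nu$ \citep{lss}.
\item $S$ is within $1/3$, entrywise, of a matrix of rank $O((1+\gamma_2(S)^2)\log d)$. This follows from random projection \citep[see][]{ls}.
\item If $f$ ranges over an affine space of functions of dimension $v$, the sets $\{f\geq0\}$ have VC dimension at most $v$ \citep{wd}. For any probability measure $\nu$ and $0<\epsilon\leq1$, they are covered by $e(v+1)(2e/\epsilon)^v$ balls of radius $\epsilon$ in $L_1(\nu)$ \citep{haussler}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
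Let $S_{ij}=\sign\langle u_i,v_j\rangle$ with $u_i,v_j\in\mathbb R^r$. We claim that $\gamma_2(S)\lesssim d^{\kappa/2}$. Group the nonzero $u_i$ by the position and sign of their first nonzero coordinate, and scale that coordinate to $\pm1$. Then (F3) applies to each of the $2r$ groups with $v=r-1$. So for every $\nu$ and $\epsilon$, we can change each row of $S$ on a set of $\nu$-measure at most $\epsilon$ and obtain a matrix with $O(\epsilon^{-(r-1)})$ distinct rows. The singular values $\sigma_1\geq\sigma_2\geq\cdots$ of $(\sqrt{\mu_i\nu_j}S_{ij})$ therefore satisfy $\sum_j\sigma_j^2=1$ and $\sum_{j>s}\sigma_j^2\lesssim s^{-1/(r-1)}$. It follows that
\[
\sum_{j\leq d}\sigma_j\lesssim\sum_{j\leq d}j^{-\frac12-\frac1{2(r-1)}}\lesssim d^{\kappa/2},
\]
and (F1) proves the claim.

Now let $\Theta\in\caliP(r)$ have values $\theta_1<\cdots<\theta_H$. The tensor $\tT=\sum_h\one(\Theta\geq\theta_h)$ equals $h$ where $\Theta=\theta_h$. By the claim, each of its $d^{K-2}$ matrix slices has $\gamma_2$ norm $O(Hd^{\kappa/2})$. Approximate each slice by (F2). The resulting tensor is an index for $\Theta$ with cutpoints $h+1/2$, and its rank is at most the sum of the ranks of its slices.
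\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $n=r-2$ and $\kappa=n/(n+1)$. We may assume that $d/H^3$ exceeds a large constant. Let $d_0$ be the largest power of two with $d_0\leq d/H^3$, and put $D=d_0^{\lfloor K/2\rfloor}$.

\emph{Step 1: the signal.} Let $B_0$ be the diagonal of a $D\times D$ matrix. For $1\leq i\leq\ell$, let $q_i$ be the largest power of two with $q_i^{n+1}\leq D^{1-\kappa^i}$. Put $p_i=D/q_i^{n+1}$ and $B_i=B_{p_i,q_i}$. Then $q_i\geq4$, and
\begin{equation}\label{eq:pq}
p_i\geq D^{\kappa^i},\qquad q_i^n\geq2^{-n}D^{\kappa-\kappa^{i+1}}.
\end{equation}
We fold each of these $D\times D$ patterns into a subset of $[d_0]^K$. Write the row coordinates $t-1,x_1,\ldots,x_n,a$ in binary (only $t-1$ for $B_0$), and divide the $\log_2D$ bits equally among the first $\lfloor K/2\rfloor$ modes. Do the same for the columns with the next $\lfloor K/2\rfloor$ modes. A remaining mode is ignored. Every coordinate is now an additive tensor, so the folded sets are admissible by Lemma~\ref{lem:adm}(b).

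Fix $\theta_1<\cdots<\theta_H$ in $[-1,1]$. For each $0\leq i\leq\ell$ and each ordered pair $h\neq h'$, let $\Theta_{i,h,h'}$ equal $\theta_{h'}$ on $B_i$ and $\theta_h$ elsewhere. There are at most $H^3$ such tensors, all admissible. By Lemma~\ref{lem:adm}, they are subtensors of one $\Theta\in\caliP(r)$ with $H$ values and dimension at most $d$.

\emph{Step 2: the cutpoints.} Let $\tZ$ be an index for $\Theta$ of rank $R$, with intervals~\eqref{eq:intervals}. Let $I_h$ be a shortest bounded interval. At least $J=\lfloor H/2\rfloor$ intervals lie on one side of it. We assume they lie to the right. The other case is symmetric, because all ordered pairs were included. Apply an increasing affine map to $\tZ$ so that $I_h=[-1,0]$. The rank is now at most $R+1$. For $j\in[J]$, let $G_j$ be the left endpoint of $I_{h+j}$. Then
\begin{equation}\label{eq:gaps}
G_j\geq j-1,\qquad\text{and}\qquad|I_{h+j}|\leq G_{j+1}\ \text{ if }j<J.
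\end{equation}
In particular, $G_{J-i}\geq2^r$ for all $0\leq i\leq\ell$.

\emph{Step 3: choosing a scale.} Let $i$ be the smallest element of $\{0,\ldots,\ell-1\}$ with $G_{J-i}^2>D^{\kappa^{i+1}}$, and let $i=\ell$ if there is none. Write $G=G_{J-i}$. Let $Z$ be the $D\times D$ matrix obtained by unfolding the part of $\tZ$ that corresponds to $\Theta_{i,h,h+J-i}$.

If $i=0$, then Lemma~\ref{lem:diag} gives $\rank(Z)\geq\frac12\min(D,G^2)\geq\frac12D^\kappa$.

If $i\geq1$, the minimality of $i$ and~\eqref{eq:pq} give $G_{J-i+1}^2\leq D^{\kappa^i}\leq p_i$. By~\eqref{eq:gaps}, Lemma~\ref{lem:jump} applies to $Z/G$ with $w=1/G$ and $w'=\sqrt{p_i}/G$. It yields
\[
\rank(Z)\gtrsim\min\{q_i^nG^2,\ D\}\gtrsim\min\{D^{\kappa-\kappa^{i+1}}G^2,\ D\}.
\]
The last minimum is at least $D^\kappa$ when $i<\ell$, and at least $D^{\kappa-\kappa^{\ell+1}}$ when $i=\ell$.

In every case $R+1\gtrsim D^{\kappa(1-\kappa^\ell)}$. Since $D\asymp(d/H^3)^{\lfloor K/2\rfloor}$, the theorem follows.
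\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:sharp}}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound we may assume that $d$ is large. Choose $C$ so that $\kappa^\ell\leq1/\log d$ when Theorem~\ref{thm:lower} is applied with $\lceil C\log\log d\rceil$ values. Then $M_2(d,r,H)\gtrsim d^\kappa/(\log\log d)^3$, which proves the claim for $H\leq2^{r+4}\log d$. Assume from now on that $H>2^{r+4}\log d$.

\emph{Step 1: the signal.} Let $q$ be the largest power of two with $D:=q^{n+1}\leq d/3$, and put
\[
P=\min\{\lfloor(H-3)/2\rfloor,\ q/2\}.
\]
For large $d$ we have $P\geq2^{r+2}\log d$. We use the $2P+3\leq H$ values $\theta_h=h/(P+1)$ with $|h|\leq P+1$, and we number the intervals $I_h$ accordingly. Give row $(x,a)$ the label $j=1+(a\bmod P)$. In a row with label $j$, let $\Theta_0$ equal $\theta_j$ on $B_{1,q}$ and $\theta_{-j}$ elsewhere. Each superlevel set of $\Theta_0$ arises from $B_{1,q}$ by filling some rows and emptying others. Adding large row terms to the additive part shows that it is admissible. Let $\Theta_\pm$ be the $D\times D$ matrices with $\theta_{\pm(P+1)}$ on the diagonal and $\theta_0$ elsewhere. By Lemma~\ref{lem:adm}, some $\Theta\in\caliP(r)$ of dimension $3D$, with the same values, contains $\Theta_0$, $\Theta_+$ and $\Theta_-$.

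\emph{Step 2: the cutpoints.} Take an index for $\Theta$ of rank $R$. If $I_{P+1}$ or $I_{-P-1}$ is at distance at least $\sqrt D\,|I_0|$ from $I_0$, then Lemma~\ref{lem:diag}, applied to the block of $\Theta_+$ or $\Theta_-$, gives $R+1\geq D/2$. Suppose this is not the case. For $j\in[P+1]$, let $G_j$ be the distance between $I_{-j}$ and $I_j$. Then
\[
G_1=|I_0|,\qquad G_{j+1}=G_j+|I_{-j}|+|I_j|,\qquad G_{P+1}\leq(2\sqrt D+1)G_1\leq d\,G_1.
\]
Hence $\sum_{j\leq P}\log(G_{j+1}/G_j)\leq\log d$. At least half of the labels $j\in[P]$ therefore satisfy $\log(G_{j+1}/G_j)\leq2\log d/P$. Call these labels \emph{good}. Since $e^z-1\leq2z$ on $[0,1]$, a good label has
\[
|I_{-j}|+|I_j|\leq wG_j,\qquad\text{where }w=\frac{4\log d}{P}\leq2^{-r}.
\]

\emph{Step 3: the rank.} Let $A$ be the set of $a\in\{q/2,\ldots,q-1\}$ with a good label. Each label occurs at least $q/(4P)$ times in this range, so $|A|\geq q/8$. Consider the block of the index that corresponds to $\Theta_0$. In each row with a good label $j$, subtract the right endpoint of $I_{-j}$ and divide by $G_j$. Lemma~\ref{lem:jump} applies with $p=1$ and $w'=w$, and gives
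\[
R+1\gtrsim q^n\min\left\{\frac{P^2}{\log^2d},\ q\right\}.
\]
If $P=q/2$, the minimum equals $q$ for large $d$. Otherwise $P\asymp H$. Since $q^n\asymp d^\kappa$ and $q^{n+1}\asymp d$, we obtain $R+1\gtrsim\min\{d,\ H^2d^\kappa/\log^2d\}$.
\end{proof}

\section{Conclusion}
A sign series of sign-rank two can be merged into one latent tensor at a cost proportional to its length. From sign-rank three on, merging even two levels can cost a power of the dimension. Sign representable tensors are therefore broader than single index models, even for signals with three values. Two questions remain open. The first is the exact exponent for a fixed number of values, which lies between $1/3$ and $1/2$ for matrices with $r=H=3$. The second is the gap between Theorems~\ref{thm:upper} and~\ref{thm:lower} when $K\geq3$.

\begin{thebibliography}{99}

\bibitem[Ahmed et~al.(2024)]{achs}
Ahmed, M., Cheung, T.-M., Hatami, H., and Sareen, K. (2024). Communication complexity and discrepancy of halfplanes. In \emph{Symposium on Computational Geometry}.

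\bibitem[Alon(2009)]{alon}
Alon, N. (2009). Perturbed identity matrices have high rank: Proof and applications. \emph{Combinatorics, Probability and Computing}, 18:3--15.

\bibitem[Alon et~al.(1985)]{afr}
Alon, N., Frankl, P., and R\"odl, V. (1985). Geometrical realization of set systems and probabilistic communication complexity. In \emph{Symposium on Foundations of Computer Science}.

\bibitem[Bun and Juvekar(2026)]{bj}
Bun, M. and Juvekar, M. (2026). $\mathsf{UPP}^{\mathsf{cc}}$ is not closed under intersection. arXiv:2610.37634.

\bibitem[Chazelle et~al.(1995)]{cms}
Chazelle, B., Matou\v{s}ek, J., and Sharir, M. (1995). An elementary approach to lower bounds in geometric discrepancy. \emph{Discrete \& Computational Geometry}, 13:363--381.

\bibitem[Ganti et~al.(2015)]{ganti}
Ganti, R., Balzano, L., and Willett, R. (2015). Matrix completion under monotonic single index models. In \emph{Advances in Neural Information Processing Systems}.

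\bibitem[Hatami et~al.(2022)]{hhl}
Hatami, H., Hosseini, K., and Lovett, S. (2022). Sign-rank vs.\ discrepancy. \emph{Theory of Computing}, 18(19):1--22.

\bibitem[Haussler(1995)]{haussler}
Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69:217--232.

\bibitem[Lee and Wang(2020)]{lw20}
Lee, C. and Wang, M. (2020). Tensor denoising and completion based on ordinal observations. In \emph{International Conference on Machine Learning}.

\bibitem[Lee and Wang(2021)]{lw21}
Lee, C. and Wang, M. (2021). Beyond the signs: Nonparametric tensor completion via sign series. arXiv:2102.00384.

\bibitem[Lee and Shraibman(2009)]{ls}
Lee, T. and Shraibman, A. (2009). An approximation algorithm for approximation rank. In \emph{Conference on Computational Complexity}.

\bibitem[Lee et~al.(2008)]{lss}
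Lee, T., Shraibman, A., and \v{S}palek, R. (2008). A direct product theorem for discrepancy. In \emph{Conference on Computational Complexity}.

\bibitem[Lienkaemper(2023)]{lien}
Lienkaemper, C. (2023). Using oriented matroids to find low rank structure in presence of nonlinearity. arXiv:2312.17365.

\bibitem[McCullagh(1980)]{mcc}
McCullagh, P. (1980). Regression models for ordinal data. \emph{Journal of the Royal Statistical Society, Series B}, 42:109--142.

\bibitem[Montgomery and Vaughan(1973)]{mv}
Montgomery, H.~L. and Vaughan, R.~C. (1973). The large sieve. \emph{Mathematika}, 20:119--134.

\bibitem[Pezeshkpour et~al.(2018)]{pgs}
Pezeshkpour, P., Guestrin, C., and Singh, S. (2018). Compact factorization of matrices using generalized round-rank. arXiv:1805.00184.

\bibitem[Warren(1968)]{warren}
Warren, H.~E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society}, 133:167--178.

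\bibitem[Wenocur and Dudley(1981)]{wd}
Wenocur, R.~S. and Dudley, R.~M. (1981). Some special Vapnik--Chervonenkis classes. \emph{Discrete Mathematics}, 33:313--318.

\end{thebibliography}
\end{document}
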